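\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\loc}{\mathcal S}
\newcommand{\opt}{\mathcal O}
\newcommand{\eps}{\epsilon}

\title{The Limits of Local Search for Clustering with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiswap local search is an approximation scheme for $k$-median and $k$-means in minor-free and in doubling metrics. When $z$ points may be discarded as outliers, Friggstad, Khodamoradi, Rezapour and Salavatipour obtain the same guarantee by opening $(1+\eps)k$ centres. We ask whether a better analysis, or a better objective function to guide the search, can do without the $\eps k$ extra centres.

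In minor-free metrics the answer is no. We allow the search to minimize any deterministic function of the open centres, the metric, the data and the optimum cost. The function may not depend on which closed centres are available. With swaps of size $\rho$ and $o(k/\rho)$ extra centres, every such search has locality gap at least $7/6$ for $k$-median and $3/2$ for $k$-means with outliers, already on trees. With $\eps k$ extra centres, its gap on planar graphs is $1+\Omega(1/(\rho\eps))$ whenever $1/\eps\le\rho\le c/\eps^2$, where $c$ is a constant.

We also show that the ordinary objective has gap $1+O(1/(\rho\eps))$ on minor-free graphs for $\rho\ge C/\eps$, and that its local optima cost at most the optimum for $\rho\ge C/\eps^2$. Hence the best swap size for a $(1+\eps,1+\eps)$ bicriteria guarantee in planar graphs is $\Theta(\eps^{-2})$. The earlier upper bound was $O(\eps^{-7})$.

Doubling metrics behave differently. An objective that knows the optimum cost has gap $1+\gamma$ with a number of extra centres that does not depend on $k$. With no extra centres and constant swap size, the infimum of the achievable gaps is exactly $2$.
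\end{abstract}

\section{Introduction}

Centre-based clustering summarizes a data set by a few representatives. In $k$-median we choose $k$ centres to minimize the total distance from the points to their nearest centres, and in $k$-means the distances are squared. A handful of remote points can dominate either sum. Charikar et al.~\cite{CKMN} therefore proposed to let the solution leave $z$ points, the \emph{outliers}, unserved.

Local search is among the simplest algorithms for these problems. It exchanges up to $\rho$ centres at a time for as long as this helps. Without outliers it is a polynomial time approximation scheme (PTAS) in doubling metrics~\cite{FRS} and in shortest path metrics of graphs that exclude a fixed minor~\cite{CKM}. With outliers, Friggstad, Khodamoradi, Rezapour and Salavatipour~\cite{FKRS} proved that it is a bicriteria PTAS in both classes when it may open $(1+\eps)k$ centres. They also showed that its locality gap is unbounded when it may open only $k$.

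This leaves a lot of room. Their example says nothing about $k+1$ centres, let alone $k+\sqrt k$. It also applies only to a search guided by the clustering cost itself, and a common remedy for a bad local optimum is to guide the search by some other function. We determine how much can be gained in these two ways. For minor-free metrics, the algorithm of \cite{FKRS} turns out to have the best possible trade-off between swap size, extra centres and accuracy, up to constant factors. For doubling metrics, a change of objective reduces the number of extra centres to a constant.

\subsection{Related work}

In general metrics, Chen~\cite{Chen} gave the first constant factor for $k$-median with outliers. Krishnaswamy, Li and Sandeep~\cite{KLS} obtained $7.081+\eps$ for $k$-median and $53.002+\eps$ for $k$-means with outliers. These were improved to $6.994+\eps$ by Gupta, Moseley and Zhou~\cite{GMZ} and to $9+\eps$ by Jiang~\cite{Jiang}, respectively. In doubling metrics, Cohen-Addad, Feldmann and Saulpic~\cite{CFS} use dynamic programming to get an approximation scheme with $k$ centres and $(1+\eps)z$ outliers. For minor-free metrics the closest result to ours is \cite{FKRS}, where swaps of size $O(\eps^{-7})$ are shown to suffice.

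Local search guided by a function other than the cost is called \emph{non-oblivious}~\cite{KMSV}. Filmus and Ward~\cite{FW} used it to reach the optimal ratio for monotone submodular maximization over a matroid. Cohen-Addad et al.~\cite{CGHOS} used second-nearest centres, together with constantly many extra centres, to beat the locality gap of $3$ for $k$-median~\cite{Arya}. They also prove a lower bound for their two-parameter family of objectives. For outliers, Guo et al.~\cite{GKLX} and Grunau and Rozho\v n~\cite{GR} truncate the distances at a threshold, at the price of discarding more than $z$ points. In \cite{GR} the threshold is computed from the optimum cost. Our lower bounds cover all of these clustering objectives.

For planar packing and covering problems with the ordinary objective, Jartoux and Mustafa~\cite{JM} showed that swaps of size $\Omega(\eps^{-2})$ are needed. Like them, we use the isoperimetry of a grid. Our upper bound starts from the Voronoi graph of \cite{CKM}. Balancing a second quantity across test swaps is the theme of both \cite{FKRS} and \cite{CDRS}. We do this with the Hobby--Rice theorem~\cite{HR}.

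\subsection{Our results}

We are given a multiset $\cX$ of $n$ points and a set $\cC$ of candidate centres in a finite metric space $(V,\delta)$, and integers $k\ge1$ and $z<n$. Serving a point at distance $d$ costs $d^q$, for a fixed $q\ge 1$. Thus $q=1$ is $k$-median and $q=2$ is $k$-means. We write $\OPT$ for the optimum cost with $k$ centres and $z$ outliers.

An \emph{objective} is any function $\Phi$ that assigns a real number to each set of open centres. It may depend arbitrarily on $(V,\delta)$, $\cX$, $k$, $z$, the parameters of the search and the exact value of $\OPT$. It need not be efficiently computable. The one restriction is that it does not otherwise depend on $\cC$. Some such restriction is needed, since otherwise $\Phi$ could count the centres missing from an optimal solution. The \emph{ordinary objective} is the clustering cost.

\begin{algorithm}[ht]
\caption{$\rho$-Swap Local Search with Objective $\Phi$ and $K$ Centres}\label{alg}
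\begin{algorithmic}
\State Start from any nonempty $\loc\subseteq\cC$ with $|\loc|\le K$
\While{some nonempty $\loc'\subseteq \cC$ with $|\loc'|\le K$ and $|\loc-\loc'|,|\loc'-\loc|\le\rho$ has $\Phi(\loc')<\Phi(\loc)$}
\State $\loc\gets\loc'$
\EndWhile
\State \Return $\loc$
\end{algorithmic}
\end{algorithm}

A \emph{local optimum} is a set at which Algorithm~\ref{alg} stops. The \emph{locality gap} is the supremum of the ratio between the cost of a local optimum and $\OPT$. Our first result is that no objective gives an approximation scheme with constant swap size and $o(k)$ extra centres.

\begin{theorem}\label{thm:tree}
For every $\gamma>0$ there is $c=c(\gamma,q)>0$ such that the following holds for all $\rho\ge 1$. There are trees with unit edge lengths, together with $\cX$, $z$ and arbitrarily large $k$, such that for every $0\le\eps\le c/\rho$ and every objective, $\rho$-swap local search with $(1+\eps)k$ centres has, for some candidate set, a local optimum of cost at least
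\[\Big(1+\frac{2^q-1}{6}-\gamma\Big)\cdot\OPT .\]
\end{theorem}

In planar graphs the obstruction persists for much larger swaps.

\begin{theorem}\label{thm:planar}
There is an absolute constant $c>0$ such that for all $\eps>0$ and $1\le\rho\le c/\eps^2$, and for every objective, $\rho$-swap local search with $(1+\eps)k$ centres has locality gap at least $1+c/(1+\rho\eps)$ on planar graphs with unit edge lengths.
\end{theorem}

Both theorems remain true if the local optimum may also discard $(1+\eps)z$ points. Next we show that the algorithm of \cite{FKRS}, unchanged, meets these bounds.

\begin{theorem}\label{thm:upper}
For every graph $H$ there is $C=C(H,q)$ with the following property. Let $0<\eps\le1$, and let $\loc$ be a local optimum of $\rho$-swap local search with the ordinary objective and $(1+\eps)k$ centres, in a connected edge-weighted graph with no $H$ minor. If $\rho\ge C/\eps$, then $\loc$ costs at most $(1+C/(\rho\eps))\cdot\OPT$. If $\rho\ge C/\eps^2$, then $\loc$ costs at most $\OPT$.
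\end{theorem}

Consequently, for all sufficiently small $\eps>0$ and $\gamma\ge0$, the least swap size at which some objective has gap at most $1+\gamma$ on planar graphs with $(1+\eps)k$ centres is
\[\Theta\Big(\frac{1}{\eps\cdot\max\{\eps,\gamma\}}\Big).\]

Finally, the two classes of metrics that \cite{FKRS} treats side by side are not alike in this respect.

\begin{theorem}\label{thm:doubling}
For all $d$ and $0<\gamma\le 1$ there is $\rho_0=\rho_0(\gamma,d,q)$ such that, in metrics of doubling dimension $d$ and with swaps of size $2\rho_0$,
\begin{enumerate}
\item[(a)] some objective has locality gap at most $1+\gamma$ with $k+\rho_0$ centres;
\item[(b)] some objective has locality gap at most $2+2\gamma$ with $k$ centres.
\end{enumerate}
Both objectives use the value of $\OPT$. On the other hand,
\begin{enumerate}
\item[(c)] with $k\ge2$ centres and swaps of size $\rho$, every objective has locality gap at least $2-(2\rho+2)/k$ on the real line.
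\end{enumerate}
\end{theorem}

All of these are statements about local optima, and we do not study the number of iterations. The lower bounds concern one deterministic objective, a prescribed candidate set and a worst-case starting solution. They are unconditional, but they are not hardness results. For example, they do not apply to algorithms that first guess some optimal centres.

\medskip\noindent
{\bf Outline of the paper:}
Section~\ref{sec:lower} contains the main construction and proves Theorems~\ref{thm:tree} and~\ref{thm:planar}. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}, with two supporting lemmas left to Appendix~\ref{app}. Section~\ref{sec:doubling} treats doubling metrics.

\subsection{Preliminaries and Notation}

For a nonempty set $\loc$ of centres and an integer $0\le y\le n$, let $\cost_y(\loc)$ be the sum of the $n-y$ smallest values $\delta(j,\loc)^q$ with $j\in\cX$. This is a convex, nonincreasing function of $y$. We write $\cost$ for $\cost_z$. The sets $\loc'$ examined in Algorithm~\ref{alg} are the \emph{neighbours} of $\loc$.

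When comparing $\loc$ with an optimal solution $\opt$, we regard the two as disjoint by making two copies of any common centre. For a point $j$, let $\sigma(j)$ and $\sigma^*(j)$ be its nearest centres in $\loc$ and in $\opt$. Let $c_j$ and $c^*_j$ be what $j$ pays in the two solutions. An outlier pays $0$.

\section{Lower Bounds for Trees and Planar Graphs}\label{sec:lower}

\subsection{An Outline}

For an arbitrary objective we cannot name a local optimum in advance. Instead we exhibit a family of bad solutions that must contain one. Fix the metric, $\cX$, $k$, $z$, $\rho$, $K$ and a set $\cU\subseteq V$ of possible centres. Let $L$ be the least cost of a subset of $\cU$ of size at most $k$.

\begin{definition}
A nonempty family $\cB$ of nonempty subsets of $\cU$, each of size at most $K$, is a \emph{trap} if for every $\loc\in\cB$ there is a set $\opt_\loc\subseteq\cU$ of size at most $k$ and cost $L$ such that all neighbours of $\loc$ contained in $\loc\cup\opt_\loc$ belong to $\cB$.
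\end{definition}

\begin{lemma}\label{lem:trap}
If $\cB$ is a trap, then for every objective there is a candidate set for which $\OPT=L$ and some member of $\cB$ is a local optimum.
\end{lemma}
\begin{proof}
Give the objective the value $L$ for $\OPT$. This fixes $\Phi$ on all subsets of $\cU$. Let $\loc$ minimize $\Phi$ over $\cB$, and take $\cC=\loc\cup\opt_\loc$. The optimum is indeed $L$. Every neighbour of $\loc$ lies in $\cB$, so none has a smaller value of $\Phi$.
\end{proof}

Our tree is a collection of stars with one point in the middle of each edge and many points on each leaf. The edge points of a star can be served cheaply by its hub, or by all of its leaves. The outlier budget forces many leaves to be opened. An optimal solution concentrates them in a few stars, and then does not need the hubs of those stars. The search cannot see which stars have all their leaves available, and we trap it among solutions that open at most half the leaves of each star. Without outliers this would hardly matter, because the points on closed leaves would dominate the cost of every solution. For planar graphs we replace each hub by a grid of hubs.

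\subsection{The Sites}

Fix integers $s\ge1$ and $M\ge4$, and put
\[N=4Ms^2,\qquad \kappa=2^q,\qquad W=\lceil 2M(1-1/\kappa)\rceil\le 2M .\]
A \emph{site} has $s^2$ \emph{hubs}, identified with the vertices of the $s\times s$ grid. For each grid edge there are $2M$ \emph{leaves}, each attached to both ends of that edge. A hub $v$ of grid degree $d_v$ has $(4-d_v)M$ further leaves attached only to $v$. Each attachment is a path of two unit edges, whose middle vertex we call a \emph{link}. The grid edges themselves are not in the graph. Every link carries one data point and every leaf carries $W$.

For a set $T$ of hubs, let $e(T)$ be the number of grid edges inside $T$, and let $\partial T$ be the set of grid edges leaving $T$. The number of leaves attached to $T$ is
\begin{equation}\label{eq:nbr}
2M\big(e(T)+|\partial T|\big)+M\sum_{v\in T}(4-d_v)=4M|T|+M|\partial T| .
\end{equation}
In particular a site has $N$ leaves. It has at most $2N$ links, and exactly $N$ if $s=1$. Given a set of open hubs and leaves, call a link \emph{uncovered} if both of its neighbours are closed. Let $\theta=1$ if $s=1$, and $\theta=1/(9s)$ otherwise.

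\begin{lemma}\label{lem:site}
Suppose a site has $Y$ closed hubs, $\ell$ open leaves and $u$ uncovered links. Then $u+\ell\ge4MY$. If $\ell\le N/2$, then also $2u+(1-\theta)\ell\ge 4MY$.
\end{lemma}
\begin{proof}
Let $T$ be the set of closed hubs. Each closed leaf attached to $T$ has an uncovered link of its own. So \eqref{eq:nbr} gives $u+\ell\ge4MY+M|\partial T|$, which proves the first claim.

Now let $\ell\le N/2$. If $s=1$, then either $Y=0$, or $Y=1$ and $2u\ge N=4M$. So let $s\ge 2$. If $Y>3s^2/4$, then $4MY>3N/4\ge(1+\theta)\ell$, and hence
\[2u+(1-\theta)\ell\ge 8MY-(1+\theta)\ell\ge4MY.\]
Suppose instead that $Y\le 3s^2/4$. Join each ordered pair of hubs by the grid path that follows first a row and then a column. A grid edge lies on at most $s^3/2$ of these paths, and at least $Ys^2/4$ of them start in $T$ and end outside it. Therefore $|\partial T|\ge Y/(2s)$, and $u+\ell\ge 4MY(1+\frac1{8s})$. It follows that $4MY\le(1-\theta)(u+\ell)$.
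\end{proof}

\subsection{The Trap and Its Cost}

Take integers $b<h\le4b$. The graph consists of $h$ sites and a root joined by a unit edge to one hub of each site. It is planar, and it is a tree if $s=1$. Let $\cU$ consist of all hubs and leaves, and set
\[k=bN+(h-b)s^2\le\Big(1+\frac3{4M}\Big)bN,\qquad z=(h-b)NW\le 6M\,bN,\qquad K=(1+\eps)k.\]
Let $L$ be the total number of links. A \emph{pure} solution opens all leaves in $b$ of the sites and all hubs in the others. It has $k$ centres. After discarding the $z$ points on closed leaves, it costs exactly $L$. Let $\cB$ be the family of nonempty subsets of $\cU$ of size at most $K$ that contain at most $N/2$ leaves of each site.

\begin{lemma}\label{lem:cost}
No subset of $\cU$ of size at most $k$ costs less than $L$. For every $\loc\in\cB$ and every $y\le(1+\eps)z$,
\[\cost_y(\loc)\ \ge\ L+(\kappa-1)\,bN\Big(\Big(\frac12-\frac1M\Big)\theta-17M\eps\Big).\]
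\end{lemma}
\begin{proof}
Let $\loc\subseteq\cU$ have at most $(1+\eps)k$ centres. Let $Y,\ell,u$ now be totals over all sites, and put $D=bN-\ell$, which may be negative. There are $W\ell$ points at distance $0$ from $\loc$ and $L-u$ points at distance $1$. Any other point costs at least $\kappa$ to serve. Since $n-z=L+WbN$,
\begin{align}
\cost_y(\loc)&\ge\kappa(n-y)-\kappa W\ell-(\kappa-1)(L-u)\notag\\
&=L+(\kappa-1)(u+W'D)-\kappa(y-z),\label{eq:cost}
\end{align}
where $W'=\kappa W/(\kappa-1)$. As $\kappa\ge2$, we have $2M\le W'\le 2M+2$.

The size of $\loc$ is $\ell+hs^2-Y$, so the bound on it gives $4MY\ge bN-4MD-4M\eps k$. Summing the first inequality of Lemma~\ref{lem:site} over the sites, we get
\begin{equation}\label{eq:I}
u+(4M-1)D\ge-4M\eps k .
\end{equation}
When $|\loc|\le k$ we may use \eqref{eq:I} with $\eps=0$. Then $u+W'D$ is a convex combination of the nonnegative numbers $u$ and $u+(4M-1)D$. By \eqref{eq:cost} this proves the first claim.

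If $\loc\in\cB$, the second inequality of Lemma~\ref{lem:site} gives in the same way
\begin{equation}\label{eq:II}
u+\mu D\ge\tfrac12\theta bN-2M\eps k,\qquad\text{where }\mu=2M-\tfrac{1-\theta}2 .
\end{equation}
Write $W'=(1-\xi)\mu+\xi(4M-1)$. Then $0\le\xi\le\frac{5/2}{2M-1}\le\frac2M$. Adding \eqref{eq:I} and \eqref{eq:II} with coefficients $\xi$ and $1-\xi$ yields
\[u+W'D\ge\Big(\frac12-\frac1M\Big)\theta bN-4M\eps k .\]
Substitute this in \eqref{eq:cost}, and use $4k\le5bN$ and $\kappa(y-z)\le2(\kappa-1)\eps z\le12(\kappa-1)M\eps\, bN$.
\end{proof}

\begin{lemma}\label{lem:closed}
The family $\cB$ is a trap provided that
\begin{equation}\label{eq:room}
(1+\eps)k\le(h-b)(N/2-\rho).
\end{equation}
\end{lemma}
\begin{proof}
Let $\loc\in\cB$. By \eqref{eq:room}, at most $h-b$ sites contain more than $N/2-\rho$ leaves of $\loc$. Choose $b$ of the other sites, and let $\opt_\loc$ be the pure solution that opens their leaves. It is optimal in $\cU$ by Lemma~\ref{lem:cost}. A neighbour of $\loc$ inside $\loc\cup\opt_\loc$ gains at most $\rho$ leaves in the chosen sites and none elsewhere. So it lies in $\cB$.
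\end{proof}

\subsection{Choosing the Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $r$ be a large integer and $b$ any multiple of $r$. Take $s=1$, $M=10r\rho$ and $h=(3+1/r)b$, and let $\eps\le1/(200r^2\rho)$. After division by $bN$, the left side of \eqref{eq:room} is at most $(1+\frac1{200r})(1+\frac3{40r})\le1+\frac1{10r}$. The right side is $(2+\frac1r)(\frac12-\frac1{40r})\ge1+\frac2{5r}$. So $\cB$ is a trap.

We have $\theta=1$, $L=hN$ and $1/M+17M\eps\le1/r$. By Lemmas~\ref{lem:trap} and~\ref{lem:cost}, every objective has a local optimum whose cost divided by $\OPT$ is at least
\[1+(\kappa-1)\frac{1/2-1/r}{3+1/r}.\]
This tends to $1+(2^q-1)/6$ as $r$ grows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Let $c=10^{-10}$, so that $\eps\le10^{-5}$. Take
\[h=4b,\qquad s=\lceil10^4\rho\eps\rceil,\qquad M=4+\lfloor4\rho/s^2\rfloor .\]
Then $N\ge16\rho$. After division by $bN$, the left side of \eqref{eq:room} is at most $(1+\eps)\frac{19}{16}$ and the right side is at least $\frac{21}{16}$. So $\cB$ is a trap. Moreover,
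\[Ms\eps\le4s\eps+4\rho\eps/s\le4\eps+4\cdot10^4\rho\eps^2+4\cdot10^{-4}<5\cdot10^{-4}.\]
Hence $17M\eps\le1/(72s)$, while $(\frac12-\frac1M)\theta\ge1/(36s)$. Since $L\le8bN$, Lemmas~\ref{lem:trap} and~\ref{lem:cost} give a gap of at least $1+1/(576s)\ge1+c/(1+\rho\eps)$.
\end{proof}

\section{A Matching Upper Bound in Minor-Free Graphs}\label{sec:upper}

Let $\loc$ be a local optimum as in Theorem~\ref{thm:upper} and let $\opt$ be an optimal solution. We may assume that $H$ is a complete graph on at least three vertices. Constants in this section depend on $H$.

The analysis starts from the swap that replaces all of $\loc$ by $\opt$ and halves it repeatedly. Each halving keeps the number of outliers exactly balanced. The boundary that it creates is paid for partly by extra centres and partly by rerouting points.

\subsection{The Exchange Graph}

The next lemma is a form of the Voronoi argument of \cite{CKM}. It is proved in Appendix~\ref{app}.

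\begin{lemma}\label{lem:exchange}
There is an $H$-minor-free bipartite graph $J$ with sides $\loc$ and $\opt$ such that, for every point $j$, some edge $e_j$ of $J$ has both ends within distance $R_j=\max\{\delta(j,\loc),\delta(j,\opt)\}$ of $j$.
\end{lemma}

Put $t=\lfloor\eps k\rfloor$ and $K=k+t$. Add dummy centres to $\loc$ until $|\loc|=K$. They serve no point and are isolated in $J$.

Each non-isolated vertex of $\opt$ marks the edge to a nearest one of its neighbours in $J$ as its \emph{backup edge}. The backup edges form disjoint stars centred in $\loc$. The weight $\omega(e)$ of an edge is the sum of $(3R_j)^q$ over the points $j$ that are served by both solutions and have $e_j=e$. For $B\subseteq\loc$, let $\omega(B)$ be the total weight of the edges meeting $B$. Then
\begin{equation}\label{eq:omega}
\omega(\loc)\le3^q(\cost(\loc)+\OPT).
\end{equation}

We ignore points that are outliers in both solutions, and give every other point $j$ an \emph{owner}. If only one solution serves $j$, the owner is its centre in that solution. If both do, the owner is the nearer of $\sigma(j)$ and $\sigma^*(j)$. For $v\in\loc\cup\opt$, let $g_v$ be the sum of $c_j-c^*_j$ over the points that $v$ owns. Let $\Delta_v$ be the number of these points served only by $\opt$, minus the number served only by $\loc$. Then $\sum_vg_v=\cost(\loc)-\OPT$ and $\sum_v\Delta_v=0$.

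\begin{definition}
A \emph{plan} is a triple $\Pi=(A,B,x)$ with $A\subseteq\opt$, $B\subseteq\loc$ and $x\in[0,1]^{\loc\cup\opt}$ such that
\begin{itemize}
\item $x_v=1$ for $v\in B$, and $x_v=0$ for $v\in\opt-A$;
\item $\sum_vx_v\Delta_v=0$;
\item no backup edge is \emph{exposed}, where an edge is exposed if it joins $B$ to $\opt-A$.
\end{itemize}
Its value $\val(\Pi)$ is $\sum_vx_vg_v$ minus the total weight of the exposed edges.
\end{definition}

\begin{lemma}\label{lem:plan}
For every plan $\Pi=(A,B,x)$ we have $\cost((\loc-B)\cup A)\le\cost(\loc)-\val(\Pi)$.
\end{lemma}
\begin{proof}
It suffices to serve each point to an extent in $[0,1]$, with total extent $n-z$, since serving the $n-z$ nearest points costs no more. Let $j$ have owner $v$.
\begin{itemize}
\item If only $\opt$ serves $j$, serve it by $v$ to the extent $x_v$. If $x_v>0$, then $v$ is open.
\item If only $\loc$ serves $j$, serve it by $v$ to the extent $1-x_v$. If $x_v<1$, then $v$ is open.
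\item If both serve $j$, serve it fully by the nearest open centre.
\end{itemize}
The total extent is $n-z+\sum_vx_v\Delta_v=n-z$. We claim that $j$ pays at most $c_j+x_v(c^*_j-c_j)$, plus $(3R_j)^q$ if we are in the third case and $e_j$ is exposed. Summing over $j$ then proves the lemma.

The claim is clear in the first two cases. In the third, if $v$ is open then $j$ pays at most $\min\{c_j,c^*_j\}$, which is enough. If $v$ is closed, then $v\in B$ and $x_v=1$, or $v\in\opt-A$ and $x_v=0$. Either way $c_j+x_v(c_j^*-c_j)=R_j^q$. If $e_j$ is not exposed, one of its ends is open and $j$ pays at most $R_j^q$. If $e_j=ii^*$ is exposed, with $i^*\in\opt$, then the other end of the backup edge of $i^*$ is open. It lies within $\delta(i^*,i)\le2R_j$ of $i^*$, so $j$ pays at most $(3R_j)^q$.
\end{proof}

\subsection{Ordering the Centres}

We need a separator in which all but a few vertices have small total weight. The proof is in Appendix~\ref{app}.

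\begin{lemma}\label{lem:sep}
Consider an $H$-minor-free graph with nonnegative vertex weights of total $m>0$, and let $a\ge1$. There are a set $Z_0$ of $O(a)$ vertices and a set $Y$ of weight $O(m/a)$ such that every component left after deleting $Z_0\cup Y$ has weight at most $m/12$.
\end{lemma}

\begin{lemma}\label{lem:order}
There is a constant $C_0\ge1$ with the following property. Let $J'$ be a subgraph of $J$ of total edge weight at most $\omega$, and let $a\ge1$. The vertices of $J'$ can be ordered so that for every prefix there is a set $Z$ of at most $C_0a$ vertices for which the edges of $J'-Z$ leaving the prefix include no backup edge and have total weight at most $C_0\omega/a$. If $J'$ has at most $a^2$ non-isolated vertices, we can ensure that there are no such edges at all.
\end{lemma}
\begin{proof}
We prove the first statement for arbitrary nonnegative edge weights, by induction on $\lfloor\log_2a\rfloor$. We may assume that backup edges have weight zero.

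If $a<2$ or all weights are zero, list the stars of backup edges one after another, counting a vertex on no backup edge as a star. A prefix splits at most one star. Let $Z$ consist of the centre of that star. The weight leaving the prefix is at most $2\omega/a$.

Otherwise, for a vertex $v\in\loc$ let $F_v$ be the set of non-backup edges of $J'$ that meet the star centred at $v$. For $v\in\opt$ let $F_v$ be the set of non-backup edges of $J'$ that meet $v$. Give each vertex $v$ the weight of $F_v$. An edge lies in at most three of these sets, so the vertex weights sum to at most $3\omega$. Take $Z_0$ and $Y$ from Lemma~\ref{lem:sep}. Delete the vertices of $Z_0$ and the edges of $\bigcup_{v\in Y}F_v$. For a suitable $C_0$, we have $|Z_0|\le C_0a/2$, and these edges weigh at most $C_0\omega/(2a)$.

In the remaining graph, the component of a vertex of $Y\cap\loc$ is a star of backup edges. A vertex of $Y\cap\opt$ meets no edge except possibly its backup edge. So the non-backup edges of any one component lie within a single component of $J'-Z_0-Y$, and they weigh at most $\omega/4$.

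List $Z_0$ first. Then list the components one after another, ordering each by induction with parameters $\omega/4$ and $a/2$. A prefix splits at most one component. Let $Z$ be $Z_0$ together with the set obtained for that component. Then $|Z|\le C_0a$, no backup edge of $J'-Z$ leaves the prefix, and the weight that does leave is at most
\[\frac{C_0\omega}{2a}+\frac{C_0\,\omega/4}{a/2}=\frac{C_0\omega}a .\]

For the last statement, $J'$ has $O(a^2)$ edges because it is $H$-minor-free. Apply the first statement with unit weights. Only $O(a)$ edges of $J'-Z$ leave the prefix. Add one end of each to $Z$, and increase $C_0$ accordingly.
\end{proof}

\subsection{Halving a Plan}

The Hobby--Rice theorem~\cite{HR} says the following. Given $d$ integrable real functions on an interval, the interval can be cut at no more than $d$ points so that the union of some of the pieces carries exactly half the integral of each function. Let $C_1=10C_0$.

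\begin{lemma}\label{lem:half}
For every plan $\Pi=(A,B,x)$ and every $a\ge1$ there is a plan $\Pi'=(A',B',x')$ with
\begin{gather*}
|B'|\le\tfrac12|B|,\qquad \omega(B')\le\tfrac12\omega(B),\qquad |B'|-|A'|\ge\tfrac12(|B|-|A|)-2C_1a,\\
\val(\Pi')\ge\tfrac12\val(\Pi)-C_1\omega(B)/a .
\end{gather*}
If $|A|+|B|\le a^2$, the term $C_1\omega(B)/a$ can be omitted.
\end{lemma}
\begin{proof}
Let $J'$ have all vertices of $J$ and only the edges between $A$ and $B$. Order its vertices by Lemma~\ref{lem:order} and represent them by consecutive unit intervals. Consider five functions of a vertex $v$:
\[\mathbf 1_A(v),\qquad\mathbf 1_B(v),\qquad\mathbf 1_B(v)\,\omega(\{v\}),\qquad x_v\Delta_v,\qquad x_vg_v-\eta_v .\]
Here $\eta_v$ is the weight of the exposed edges at $v$ if $v\in B$, and is $0$ otherwise. The last function sums to $\val(\Pi)$.

Apply the Hobby--Rice theorem, and let $y_v\in[0,1]$ be the selected fraction of the interval of $v$. Then $\sum_vy_vf(v)=\frac12\sum_vf(v)$ for each of the five functions $f$. For each cut choose a vertex whose closed interval contains it. Let $Z$ consist of these vertices and of the sets that Lemma~\ref{lem:order} gives for the prefixes ending at them. Then $|Z|\le5+5C_0a\le C_1a$. Outside $Z$ we have $y_v\in\{0,1\}$, and two vertices outside $Z$ with different values of $y$ are separated by one of the chosen prefixes. Define
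\[x'_v=x_vy_v,\qquad B'=\{v\in B-Z:y_v=1\},\qquad A'=\{v\in A:y_v=1\text{ or }v\in Z\}.\]

Then $x'=1$ on $B'$, $x'=0$ on $\opt-A'$, and $\sum_v x'_v\Delta_v=0$. We also have $\frac12|B|-|Z|\le|B'|\le\frac12|B|$, $|A'|\le\frac12|A|+|Z|$ and $\omega(B')\le\frac12\omega(B)$.

The edges exposed in $\Pi'$ are of two kinds. Those that were exposed in $\Pi$ are not backup edges, and they weigh at most $\sum_vy_v\eta_v$. The others join $B'$ to $A-A'$, so they are edges of $J'-Z$ that leave one of the chosen prefixes. These are not backup edges either, and they weigh at most $5C_0\omega(B)/a$. If $|A|+|B|\le a^2$, there are none of the second kind. So $\Pi'$ is a plan with the stated value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $K\le\rho$, then $\opt$ is a neighbour of $\loc$ and we are done. Otherwise $k>\rho/2\ge1/\eps$, so $t\ge\eps k/2\ge\eps K/4$. Choose $p=2^{-r}$, with $r$ a positive integer, so that $\rho/2<pK\le\rho$. Put
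\[a=\frac{pt}{10C_1}\ge\frac{\rho\eps}{80C_1}.\]
For $C$ large enough we have $a\ge1$.

Start with the plan $\Pi_r=(\opt,\loc,\mathbf 1)$, whose value is $\cost(\loc)-\OPT$. For $i=r,\dots,1$, obtain $\Pi_{i-1}$ from $\Pi_i=(A_i,B_i,x^i)$ by Lemma~\ref{lem:half} with parameter $2^{i/2}a$. Then $|B_i|\le2^i\rho$ and $\omega(B_i)\le2^ip\,\omega(\loc)$. Since $\sum_{l\ge1}2^{-l/2}<5/2$, for every $i$ we have
\[2^{-i}(|B_i|-|A_i|)\ \ge\ pt-4C_1a\sum_{l>i}2^{-l/2}\ \ge\ 0 .\]
In the same way,
\[\val(\Pi_0)\ \ge\ p\,\val(\Pi_r)-\sum_{l=1}^r2^{1-l}\,\frac{C_12^lp\,\omega(\loc)}{2^{l/2}a}\ \ge\ p\Big(\cost(\loc)-\OPT-\frac{5C_1\omega(\loc)}a\Big).\]

As $|A_0|\le|B_0|\le\rho$, the set $(\loc-B_0)\cup A_0$, without its dummies, is a neighbour of $\loc$. Local optimality and Lemma~\ref{lem:plan} give $\val(\Pi_0)\le0$. By \eqref{eq:omega},
\[\cost(\loc)-\OPT\le\frac{400\,C_1^2\,3^q}{\rho\eps}\,(\cost(\loc)+\OPT).\]
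For $C$ large enough this rearranges to the first claim.

If $\rho\ge2(80C_1)^2/\eps^2$, then $a^2\ge2\rho$, and so $|A_i|+|B_i|\le2^{i+1}\rho\le(2^{i/2}a)^2$ at every step. The last sentence of Lemma~\ref{lem:half} then gives $0\ge\val(\Pi_0)\ge p(\cost(\loc)-\OPT)$.
\end{proof}

\section{Doubling Metrics}\label{sec:doubling}

\subsection{Constantly Many Extra Centres Suffice}

We use the partition theorem of Friggstad, Rezapour and Salavatipour. The following is their Lemma~3 and Theorem~4, with the accuracy parameter rescaled (see also \cite[Section~2.1]{FKRS}).

\begin{theorem}[\cite{FRS}]\label{thm:frs}
For all $\eta>0$ and $d$ there is $\rho_0$ with the following property. Let $T$ and $\opt$ be two sets of $k$ centres in a metric of doubling dimension $d$, regarded as disjoint. There is a random partition of $T\cup\opt$ into parts $P$ with $|P\cap T|=|P\cap\opt|\le\rho_0$ such that the following holds for all $i\in T$ and $i^*\in\opt$. If $P$ is the part containing $i$, then $T\triangle P$ always has a centre within $5\delta(i,i^*)$ of $i$. With probability at least $1-\eta$, it has a centre within $\eta\,\delta(i,i^*)$ of $i$ or of $i^*$.
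\end{theorem}

Assume that $\OPT>0$,\footnote{If $\OPT=0$, use in its place any positive number less than a quarter of the smallest positive value of $\delta^q$. The proof needs only an upper bound on the cost of $\opt$.} and let $\alpha=(1+\gamma)\OPT$. For a set $T$ of $k$ centres define
\[\Lambda(T)=\max_{z<y\le n}\frac{\alpha-\cost_y(T)}{y-z}\ \in(0,\alpha].\]
This is the unspent budget per excess outlier. As usual for ratio objectives, its current value will act as a Lagrange multiplier. In part (a), call a set \emph{good} if its cost is at most $\alpha$. In part (b), call it good if its cost is at most $2\alpha$. The objective is
\[\Phi(\loc)=\begin{cases}-2\alpha&\text{if $\loc$ is good,}\\ k-|\loc|&\text{if $\loc$ is not good and }|\loc|<k,\\ -\max\{\Lambda(T):T\subseteq\loc,\ |T|=k\}&\text{otherwise.}\end{cases}\]
Given $\OPT$, it can be evaluated in polynomial time when $|\loc|\le k+\rho_0$.

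\begin{proof}[Proof of Theorem~\ref{thm:doubling}(a) and (b)]
We show that a set $\loc$ that is not good has a better neighbour. If $|\loc|<k$, add any candidate. Otherwise let $T$ and $y$ attain the maxima above, and put $c=\cost_y(T)<\alpha$ and $\lambda=\Lambda(T)$. Thus $c+\lambda(y-z)=\alpha$. We compare $T$, with $y$ outliers, to an optimal solution $\opt$ of size $k$. The notation $\sigma(j)$ and $c_j$ now refers to $T$.

Take the partition of Theorem~\ref{thm:frs}. For a point $j$ served by both solutions, let $c_j^P=\delta(j,T\triangle P)^q$. Let $f_j$ be the positive part of $c^P_j-\max\{c_j,c_j^*\}$ for the part $P$ containing $\sigma(j)$. By the triangle inequality, $\mathbb E[f_j]=O(\eta)(c_j+c^*_j)$, with a constant that depends on $q$. For $\eta$ small enough we can therefore fix a partition with $f:=\sum_jf_j<\gamma\cdot\OPT$.

A part not containing $\sigma(j)$ has $c_j^P\le c_j$. The part containing $\sigma^*(j)$ has $c^P_j\le c^*_j$, and has $c_j^P\le\min\{c_j,c^*_j\}$ if it does not contain $\sigma(j)$. In all cases,
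\[\sum_P(c^P_j-c_j)\le c^*_j-c_j+f_j .\]

For each part $P$, let $T\triangle P$ serve the points served by both solutions, the points served only by $\opt$ that have $\sigma^*(j)\in P$, and the points served only by $T$ that have $\sigma(j)\notin P$. Let $c_P$ be the resulting cost and $y_P$ the number of outliers. Then
\[\sum_P(y_P-y)=z-y,\qquad\sum_P(c_P-c)\le\OPT+f-c<\alpha-c,\qquad c_P\le c+\OPT+f<2\alpha .\]
The first two relations give $\sum_P\big(c_P-c+\lambda(y_P-y)\big)<0$. So some part $P$ satisfies
\[c_P+\lambda(y_P-z)<\alpha .\]
The set $T\triangle P$ is a neighbour of $\loc$. If it contains both copies of some centres, restore centres of $T$ so that it has $k$ distinct ones.

If $y_P>z$, then $\Lambda(T\triangle P)>\lambda$, and this neighbour is better. If $y_P\le z$, then $\cost(T\triangle P)\le c_P<2\alpha$, which completes part (b). In part (a) use the neighbour $T\cup P$, which has at most $k+\rho_0$ centres. The convex function $w\mapsto\cost_w(T\cup P)+\lambda(w-z)$ is at most $\alpha$ at $w=y_P\le z$ and at $w=y>z$. It is therefore at most $\alpha$ at $w=z$, so $T\cup P$ is good.
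\end{proof}

\subsection{The Locality Gap without Extra Centres}

\begin{proof}[Proof of Theorem~\ref{thm:doubling}(c)]
Let $W=k^2$. Place $2k$ possible centres on the line at spacing $10$. Each has its own cluster of colocated points at distance at most $1$ from it. There are three kinds:
\begin{itemize}
\item $k-1$ \emph{free} clusters of $W$ points, each cluster of total cost $0$;
\item $k$ \emph{cheap} clusters of $W+1$ points, each cluster of total cost $1/k$;
\item one \emph{large} cluster of $W+k$ points, of total cost $1$.
\end{itemize}
There are $2m$ points in all, where $m=k(W+1)$. Set $z=m$.

A solution of cost less than $9$ must open centres whose own clusters hold at least $m$ points. Fewer than $k$ clusters do not suffice. One possibility is the set $\opt_1$ of all cheap centres, which costs $1$. The only others consist of the large centre, $l$ cheap centres and $k-1-l$ free centres. Such a set can discard $l$ points of its own clusters, each of cost at most $1/W$, so it costs at least $1+l/k-l/W\ge1$. For $l=0$ we get a set $\opt_2$ of cost $1$. Thus both $\opt_1$ and $\opt_2$ are optimal.

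Let $\cB$ consist of the nonempty sets of at most $k$ centres, of which at most $k-1$ are cheap and at most $2\rho$ are free. If $\loc\in\cB$ has at most $k-1-\rho$ cheap centres, take $\opt_\loc=\opt_1$. Otherwise $\loc$ has at most $\rho$ free centres, and we take $\opt_\loc=\opt_2$. In both cases the neighbours of $\loc$ inside $\loc\cup\opt_\loc$ remain in $\cB$, so $\cB$ is a trap.

A member of $\cB$ of cost less than $9$ has $l\ge k-1-2\rho$. It therefore costs at least $1+(l-1)/k\ge2-(2\rho+2)/k$. Lemma~\ref{lem:trap} completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Arya} V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit. Local search heuristics for $k$-median and facility location problems. \emph{SIAM J. Comput.} 33, 2004.
\bibitem{CDRS} S. Chaplick, M. De, A. Ravsky and J. Spoerhase. Approximation schemes for geometric coverage problems. \emph{ESA}, 2018.
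\bibitem{CKMN} M. Charikar, S. Khuller, D. Mount and G. Narasimhan. Algorithms for facility location problems with outliers. \emph{SODA}, 2001.
\bibitem{Chen} K. Chen. A constant factor approximation algorithm for $k$-median clustering with outliers. \emph{SODA}, 2008.
\bibitem{CFS} V. Cohen-Addad, A. E. Feldmann and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. \emph{J. ACM} 68, 2021. arXiv:1812.08664.
\bibitem{CGHOS} V. Cohen-Addad, A. Gupta, L. Hu, H. Oh and D. Saulpic. An improved local search algorithm for $k$-median. \emph{SODA}, 2022. arXiv:2111.04589.
\bibitem{CKM} V. Cohen-Addad, P. N. Klein and C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. \emph{FOCS}, 2016. arXiv:1603.09535.
\bibitem{DH} E. D. Demaine and M. Hajiaghayi. Linearity of grid minors in treewidth with applications through bidimensionality. \emph{Combinatorica} 28, 2008.
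\bibitem{FW} Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J. Comput.} 43, 2014.
\bibitem{FKRS} Z. Friggstad, K. Khodamoradi, M. Rezapour and M. R. Salavatipour. Approximation schemes for clustering with outliers. arXiv:1707.04295, 2017. Also \emph{ACM Trans. Algorithms} 15, 2019.
\bibitem{FRS} Z. Friggstad, M. Rezapour and M. R. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. \emph{FOCS}, 2016 (whose numbering we use). Full version: arXiv:1603.08976.
\bibitem{GR} C. Grunau and V. Rozho\v n. Adapting $k$-means algorithms for outliers. \emph{ICML}, 2022. arXiv:2007.01118.
\bibitem{GKLX} X. Guo, J. Kulkarni, S. Li and J. Xian. Consistent $k$-median: simpler, better and robust. arXiv:2008.06101, 2020.
\bibitem{GMZ} A. Gupta, B. Moseley and R. Zhou. Structural iterative rounding for generalized $k$-median problems. \emph{ICALP}, 2021.
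\bibitem{HR} C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.} 16, 1965.
\bibitem{JM} B. Jartoux and N. H. Mustafa. A tight analysis of geometric local search. \emph{Discrete Comput. Geom.} 67, 2022.
\bibitem{Jiang} T. Jiang. A combinatorial $(9+\epsilon)$-approximation for $k$-means with outliers. arXiv:2612.26117, 2026.
\bibitem{KMSV} S. Khanna, R. Motwani, M. Sudan and U. Vazirani. On syntactic versus computational views of approximability. \emph{SIAM J. Comput.} 28, 1998.
\bibitem{KLS} R. Krishnaswamy, S. Li and S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. \emph{STOC}, 2018. arXiv:1711.01323.
\end{thebibliography}

\appendix
\section{Deferred Proofs from Section~\ref{sec:upper}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Move each centre of $\loc\cup\opt$ to a new pendant vertex, joined to its old position by an edge of length $1$. The graph remains $H$-minor-free, and every distance from an original vertex to a centre grows by exactly $1$. Assign each vertex to its nearest centre, breaking ties by a fixed order of the centres. The cell of a centre contains that centre. It also contains every shortest path to the centre from a vertex of the cell, so it is connected. Contract the cells and keep only the edges between $\loc$ and $\opt$. The resulting graph $J$ is $H$-minor-free.

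For a point $j$, consider shortest paths from $j$ to $\sigma(j)$ and to $\sigma^*(j)$ in the modified graph. If a vertex $w$ on one of them lies in the cell of $v$, then $v$ is at least as close to $w$ as the far end of that path is. So $v$ is within $R_j+1$ of $j$ in the modified graph, and within $R_j$ in the original one. Together the two paths form a walk from a cell of $\loc$ to a cell of $\opt$. Some step of the walk passes from a cell of $\loc$ to a cell of $\opt$, and that step gives $e_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Let $\tau=m/a^2$. While the graph has a connected vertex set of weight at least $\tau$, remove an inclusion-minimal one and call it a \emph{piece}. There are at most $a^2$ pieces. In each piece $Q$, mark a leaf $v_Q$ of a spanning tree of $Q$, or its only vertex. By minimality, $Q-v_Q$ weighs less than $\tau$. Each component that remains at the end also weighs less than $\tau$.

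In the original graph, contract every piece and every remaining component to a single node. This gives an $H$-minor-free graph in which the pieces form a vertex cover of size at most $a^2$. Every minor of it has a vertex cover of at most that size, so its square grid minors have side $O(a)$. Demaine and Hajiaghayi~\cite{DH} proved that an $H$-minor-free graph of treewidth $w$ has a square grid minor of side $\Omega(w)$, with a constant depending only on $H$. So the contracted graph has treewidth $O(a)$.

Root a tree decomposition of this width. As long as the undeleted nodes weigh more than $m/12$, take a lowest bag whose subtree contains undeleted weight more than $m/12$, select that bag, and delete all nodes of its subtree. At most $12$ bags are selected. They contain $O(a)$ nodes, and removing just these nodes leaves components of weight at most $m/12$. Among the original vertices that make up these nodes, let $Z_0$ be the marked ones and $Y$ the rest. Then $|Z_0|=O(a)$, and $Y$ weighs $O(a\tau)=O(m/a)$.
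\end{proof}

\end{document}
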